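# Finite-Window Optimality of the Truncated Shiryaev–Roberts Test: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the exact optimality theorem of Tajer and Heydari for probability-maximizing change detection. The theorem concerns the survival-weighted probability of stopping within $\xi$ samples of a change, under an average run length (ARL) constraint. It states that this probability is maximized by comparing the **truncated** Shiryaev–Roberts (TSR) statistic with a **state-dependent** boundary.

The proof treats all window lengths at once. Its main observation is that two consecutive windows have the same no-change law, so the boundary cancels when its recursion is averaged. The remaining inequality shows that the test has finite ARL, and a telescoping sum then gives optimality. No theorem of optimal stopping or convex duality is used, and no assumption is added. Two side clauses of the original statement are false as printed, and counterexamples are given. Everything else in it is proved.

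## 1 Introduction

Sequential change detectors are traditionally ranked by expected delay. When a late alarm is worthless, it is more natural to rank them by the probability of a timely one. This approach originates with Bojdecki [2]. When only the first post-change sample counts, Pollak and Krieger [3] and Moustakides [4] showed that the Shewhart test is optimal under an ARL constraint.

Tajer and Heydari [1] treated windows of any length $\xi$. Their main result [1, Theorem 3] is that a TSR test exactly maximizes a survival-weighted average success probability. Their argument is written out for $\xi=2$ in six lemmas. After expressing the criterion as a ratio, it reduces the ARL constraint to an equality, applies convex duality, derives a Bellman identity for essential suprema, invokes the Snell envelope theorem, and appeals to Markov stopping theory. We know of no other proof. The present one keeps the ratio formula and replaces the stopping theory with two computations.

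1. **A balance inequality.** Averaging the recursion for the boundary shows that the expected excess of the statistic over the boundary is at least the sampling cost. Each block of $\xi$ samples therefore has a fixed positive chance of raising an alarm.

2. **A regret identity.** Summing the same recursion along a path gives the exact loss of any stopping rule. This one formula shows that the boundary is finite, identifies it with the boundary of [1], and proves optimality.

Two clauses of [1, Theorem 3] require correction, and neither affects average optimality. First, the bound $\mathcal L_{\rm P}\le s\,\mathcal A_\xi$ on the Pollak-type score holds for $s=1$ episode but fails for every $s\ge2$. Second, when the Lagrange multiplier exceeds one, the test maximizes the Lagrangian only among rules that take at least one sample.

Several ingredients have earlier sources. The ratio formula and its change-of-measure proof are from [1], and the survival weights appear in Pollak and Tartakovsky [5] for expected delay. Finite-horizon approximation and telescoping are classical [6]. The balance inequality is a windowed form of the house-selling equation $\mathbb E[(X-v)^+]=c$, whose treatment under a first moment alone is due to Robbins [7]; see also Ferguson and Klass [8]. Averaging an optimality equation against an invariant law is familiar from average-cost control, and Palczewski and Stettner [9] use ergodicity to solve undiscounted stopping problems for Feller processes. No result of these works is assumed below.

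Section 2 fixes the model, and Section 3 proves the theorem. The next two sections are supplements that the proof does not use: Section 4 shows how to meet any prescribed ARL, and Section 5 gives the counterexample for $s\ge2$. Section 6 concludes.

## 2 Observation Model and Probability-Maximizing Formulation

### 2.1 Observations and Stopping Rules

The observations $X_1,X_2,\dots$ are independent, with nominal law $F_0$ and post-change law $F_1\ll F_0$. We write $\mathbb P$ and $\mathbb E$ for the no-change probability and expectation. Under $\mathbb P$, the likelihood ratios $\ell_t\triangleq\frac{dF_1}{dF_0}(X_t)$ are i.i.d. and nonnegative, with mean one. Set $\ell_t\triangleq0$ for $t\le0$.

Let $\mathcal F_t\triangleq\sigma(X_1,\dots,X_t)$ and $\mathcal G_t\triangleq\mathcal F_t\vee\sigma(U)$, where $U$ is an independent randomization variable. Let $\mathcal T$ be the class of a.s. finite $\{\mathcal G_t\}$-stopping times with values in $\{0,1,\dots\}$, and let $\mathcal T_t\triangleq\{\tau\in\mathcal T:\tau\ge t\}$. The window length $\xi\ge1$ is fixed throughout.

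### 2.2 Pollak- and Lorden-Type Criteria

A configuration $\theta$ consists of $s$ episodes with onsets $\gamma_i\geq 1$ and durations $\delta_i\ge\xi$, where $\gamma_{i+1}\ge\gamma_i+\delta_i+1$. Under $\mathbb P_\theta$, samples follow $F_1$ during the episodes and $F_0$ elsewhere. The Pollak-type score is

$$
\mathcal L_{\rm P}(\tau)\triangleq\inf_\theta\sum_{i=1}^s\mathbb P_\theta(\gamma_i\le\tau<\gamma_i+\xi\mid\tau\ge\gamma_i). \tag{1}
$$

The Lorden-type score $\mathcal L_{\rm L}(\tau)$ also conditions the $i$th term on $\mathcal F_{\gamma_i-1}$ and takes its essential infimum over surviving histories. Hence $\mathcal L_{\rm L}\le\mathcal L_{\rm P}$.

### 2.3 Survival-Weighted Average Criterion

Let $\mathbb P_\gamma$ be the law under which only $X_\gamma,\dots,X_{\gamma+\xi-1}$ follow $F_1$. Put $p_\gamma\triangleq\mathbb P_\gamma(\tau<\gamma+\xi\mid\tau\ge\gamma)$, with $p_\gamma=0$ if the conditioning event is null. For $0<\mathbb E[\tau]<\infty$, define

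$$
\mathcal A_\xi(\tau)\triangleq\sum_{\gamma\ge1}\frac{\mathbb P(\tau\ge\gamma)}{\mathbb E[\tau]}\,p_\gamma. \tag{2}
$$

The weights sum to one, so $\mathcal A_\xi\le1$. Given $\varepsilon\ge1$, the problem is

$$
\mathcal P_{\rm A}(\varepsilon,\xi)\triangleq\sup\{\mathcal A_\xi(\tau):\tau\in\mathcal T,\ \varepsilon\le\mathbb E[\tau]<\infty\}. \tag{3}
$$

### 2.4 Truncated Shiryaev–Roberts Test

The TSR statistic and the state are

$$
W_t\triangleq\sum_{\gamma=t-\xi+1}^{t}\ell_\gamma\cdots\ell_t,\qquad Z_t\triangleq(\ell_{t-\xi+2},\dots,\ell_t). \tag{4}
$$

The state is empty when $\xi=1$. Note that $\mathbb E[W_t]=\min\{t,\xi\}$. For $\lambda>0$, the Lagrangian is

$$
\Phi_\lambda(\tau)\triangleq\mathbb E[W_\tau-\lambda\tau]. \tag{5}
$$

The test of [1] is specified through

$$
J_t\triangleq\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\mathbb E[W_\tau-\lambda(\tau-t)\mid\mathcal F_t],\qquad R_t\triangleq\mathbb E[J_{t+1}\mid\mathcal F_t], \tag{6}
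$$

and is given by

$$
\tau_\lambda\triangleq\inf\{t\ge1:W_t\ge-\lambda+R_t\}. \tag{7}
$$

All suprema range over rules for which the expectation is defined.

## 3 Probability-Maximizing Detection: General Admissible Window

The analysis has three steps:

1. we write the criterion as a ratio;
2. we construct a boundary and show that it is crossed in finite expected time; and
3. we compute the loss of an arbitrary rule relative to this boundary.

**Lemma 1 (Ratio formula).** *If $0<\mathbb E[\tau]<\infty$, then*

$$
\mathcal A_\xi(\tau)=\frac{\mathbb E[W_\tau]}{\mathbb E[\tau]}\qquad\text{and}\qquad\mathbb E\Big[\sum_{t=1}^{\tau}W_t\Big]\le\xi\,\mathbb E[\tau]. \tag{8}
$$

*Proof.* See Appendix A. ∎

To construct the boundary, write $W_{t+1}=g(Z_t,\ell_{t+1})$ and $Z_{t+1}=h(Z_t,\ell_{t+1})$, where $g\ge0$ and $h$ are the maps given by (4). Define Borel functions of the state by

$$
b_0\equiv-\lambda,\qquad b_{n+1}(z)\triangleq-\lambda+\mathbb E\big[\max\{g(z,\ell_1),\,b_n(h(z,\ell_1))\}\big]. \tag{9}
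$$

Since $\ell_{t+1}$ is independent of $\mathcal G_t$, the variables $B_t^n\triangleq b_n(Z_t)$ satisfy

$$
B_t^{n+1}=-\lambda+\mathbb E\big[\max\{W_{t+1},B_{t+1}^n\}\mid\mathcal G_t\big],\qquad t,n\ge0. \tag{10}
$$

By induction on $n$, each $B_t^n$ is integrable and $b_{n+1}\ge b_n\ge-\lambda$. Let $b\triangleq\lim_nb_n$ and $B_t\triangleq b(Z_t)$. For now, the value $+\infty$ is allowed. The next lemma is the key step.

**Lemma 2 (Balance inequality).** *We have*

$$
\mathbb E\big[(W_\xi-B_\xi)^+\big]\ge\lambda. \tag{11}
$$

*Consequently, $\sigma_t\triangleq\inf\{u\ge t:W_u\ge B_u\}$ has finite mean for every $t\ge1$.*

*Proof.* See Appendix B. ∎

A rule can disagree with the boundary by continuing above it or by stopping below it. Each disagreement costs exactly the distance to the boundary.

**Lemma 3 (Regret identity).** *For $t\ge1$ and $\tau\in\mathcal T_t$ with $\mathbb E[\tau]<\infty$, almost surely*

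$$
\max\{W_t,B_t\}=\mathbb E[W_\tau-\lambda(\tau-t)\mid\mathcal F_t]+\mathbb E\Big[\sum_{u=t}^{\tau-1}(W_u-B_u)^++(B_\tau-W_\tau)^+\Bigm|\mathcal F_t\Big]. \tag{12}
$$

*Proof.* See Appendix C. ∎

Problem (3) involves only rules of finite mean. The last lemma is needed solely because (5) and (6) also admit rules of infinite mean.

**Lemma 4 (Finite means suffice).** *If $\tau\in\mathcal T$ has infinite mean, then $\Phi_\lambda(\tau)$ is $-\infty$ or undefined. Omitting such rules from (6) does not change $J_t$.*

*Proof.* See Appendix D. ∎

We can now prove [1, Theorem 3], with the two corrections described in Section 1.

**Theorem 1 (TSR test for general $\xi$).** *For every $\xi\ge1$ and $\lambda>0$, the following hold.*

1. *Average identity and worst-case bound: If $0<\mathbb E[\tau]<\infty$, then $\mathcal A_\xi(\tau)=\mathbb E[W_\tau]/\mathbb E[\tau]$. For $s=1$, moreover, $\mathcal L_{\rm L}(\tau)\le\mathcal L_{\rm P}(\tau)\le\mathcal A_\xi(\tau)$.*

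2. *Lagrangian optimality: Almost surely $R_t=\lambda+b(Z_t)<\infty$, so the boundary in (7) is a fixed function of the last $\xi-1$ likelihood ratios. The rule $\tau_\lambda$ has finite mean and maximizes $\Phi_\lambda$ over $\mathcal T_1$. If $\lambda\le1$, it maximizes $\Phi_\lambda$ over $\mathcal T$. If $\lambda\ge1$, then $\tau_\lambda=1$.*

3. *Exact average optimality: If $\mathbb E[\tau_\lambda]=\varepsilon$, then $\mathcal A_\xi(\tau_\lambda)=\mathcal P_{\rm A}(\varepsilon,\xi)$.*

*Proof.* **Part 1.** The identity is in Lemma 1. For $s=1$, we have $\mathcal L_{\rm P}(\tau)\le p_\gamma$ for every $\gamma$ of positive weight in (2). Averaging gives the bound.

**Part 2.** The last term of (12) is nonnegative. It vanishes for $\tau=\sigma_t$, which has finite mean by Lemma 2. In view of Lemma 4, it follows that $J_t=\max\{W_t,B_t\}$ and that $\sigma_t$ attains $J_t$. In particular, $J_t$ is integrable by (8), so $B_t<\infty$ a.s.

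Monotone convergence in (10) now gives $R_t=\lambda+B_t$, and so $\tau_\lambda=\sigma_1$. Taking expectations in (12) at $t=1$ shows that the maximizers of $\Phi_\lambda$ over $\mathcal T_1$ are exactly the finite-mean rules satisfying

$$
W_u\le B_u\ \text{ for }1\le u<\tau,\qquad W_\tau\ge B_\tau\qquad\text{a.s.} \tag{13}
$$

The rule $\tau_\lambda$ is one of them.

If $\lambda\le1$, replacing $\tau$ by $\max\{\tau,1\}$ changes $\Phi_\lambda$ by $(1-\lambda)\mathbb P(\tau=0)\ge0$. Hence $\tau_\lambda$ is optimal in $\mathcal T$. If $\lambda\ge1$, the bound $\mathcal A_\xi\le1$ gives $\Phi_\lambda(\tau)\le(1-\lambda)\mathbb E[\tau]\le\Phi_\lambda(1)$ for finite-mean $\tau\in\mathcal T_1$. Thus $\tau\equiv1$ satisfies (13), and $\tau_\lambda=1$.

**Part 3.** If $\lambda>1$, then $\mathcal A_\xi(\tau_\lambda)=\mathcal A_\xi(1)=1$, the largest possible value. If $\lambda\le1$, let $V\triangleq\Phi_\lambda(\tau_\lambda)$, so that $V\ge\Phi_\lambda(0)=0$. Every $\tau$ with $\varepsilon\le\mathbb E[\tau]<\infty$ then satisfies

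$$
\mathcal A_\xi(\tau)=\lambda+\frac{\Phi_\lambda(\tau)}{\mathbb E[\tau]}\le\lambda+\frac V\varepsilon, \tag{14}
$$

with equality for $\tau=\tau_\lambda$. ∎

The restriction $\lambda\le1$ in Part 2 cannot be dropped, since for $\lambda>1$ we have $\Phi_\lambda(0)=0>1-\lambda=\Phi_\lambda(\tau_\lambda)$.

## 4 Meeting the ARL Constraint

Like [1, Theorem 3], Theorem 1 concerns a multiplier chosen so that $\mathbb E[\tau_\lambda]=\varepsilon$. Such a choice can require randomization, which [1, Lemma 3] permits. Indeed, for $t<\xi$ we have $W_{t+1}=(1+W_t)\ell_{t+1}$, and so

$$
B_t\ge B_t^1=W_t+1-\lambda. \tag{15}
$$

Thus $\tau_\lambda\ge\xi$ for $\lambda<1$, while $\tau_\lambda=1$ for $\lambda\ge1$. No rule $\tau_\lambda$ has an ARL strictly between $1$ and $\xi$.

The next result covers every $\varepsilon$. It uses the multiplier

$$
\lambda_\varepsilon\triangleq\inf\{\lambda>0:\mathbb E[\tau_\lambda]\le\varepsilon\}\in[0,1].
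$$

**Theorem 2 (Calibration).** *For every $\varepsilon\ge1$, problem (3) is solved by a rule of ARL exactly $\varepsilon$ that chooses between two rules by a coin toss at time zero.*

1. *If $\lambda_\varepsilon>0$, both rules satisfy (13) at $\lambda_\varepsilon$. They are therefore the TSR test up to the resolution of ties.*
2. *If $\lambda_\varepsilon=0$, they are $\lim_{\lambda\downarrow0}\tau_\lambda$ and a delayed copy of that rule.*
3. *If $\ell_1$ has no atoms under $\mathbb P$ and $\varepsilon>\xi$, then $0<\lambda_\varepsilon<1$ and $\mathbb E[\tau_{\lambda_\varepsilon}]=\varepsilon$, so no coin is needed.*

*Proof.* See Appendix E. ∎

## 5 Worst-Case Criteria with Multiple Episodes

The first part of [1, Theorem 3] asserts $\mathcal L_{\rm P}\le s\,\mathcal A_\xi$ for all $s$. The argument in [1, Appendix B] applies the one-episode bound to each term of (1). That bound, however, controls only the worst onset, and distinct episodes cannot all begin there. The assertion itself fails.

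**Theorem 3 (Counterexample for $s\ge2$).** *For every $F_0$, $F_1$ and $\xi\ge1$, there is a finite-mean rule $\tau\in\mathcal T_1$ that reaches every onset with positive probability and satisfies*

$$
\mathcal L_{\rm P}(\tau)\ge\mathcal L_{\rm L}(\tau)>s\,\mathcal A_\xi(\tau)\qquad\text{for all }s\ge2.
$$

*For a Gaussian mean shift, the rule can be taken nonrandomized.*

*Proof.* See Appendix F. ∎

## 6 Concluding Remarks

Exact average optimality of the TSR test follows from using the recursion (10) twice. Averaging it over one window shows that the test stops, and summing it along a path shows that no rule does better. Neither computation needs more than $\mathbb E[\ell_1]=1$, and neither becomes longer as $\xi$ grows. The asymptotic minimax theorem for constant boundaries [1, Theorem 6] is a separate result and is not affected by Section 5.

## Appendix A: Proof of Lemma 1

The event $\{\tau\ge\gamma\}$ lies in $\mathcal G_{\gamma-1}$, on which $\mathbb P_\gamma$ and $\mathbb P$ agree. For $\gamma\le t<\gamma+\xi$, the density of $\mathbb P_\gamma$ with respect to $\mathbb P$ on $\mathcal G_t$ is $\ell_\gamma\cdots\ell_t$. Hence

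$$
\mathbb P(\tau\ge\gamma)\,p_\gamma=\sum_{t=\gamma}^{\gamma+\xi-1}\mathbb E\big[\ell_\gamma\cdots\ell_t\,\mathbf 1_{\{\tau=t\}}\big].
$$

Summing over $\gamma\ge1$ and grouping the nonnegative terms by $t$ gives $\mathbb E[\tau]\,\mathcal A_\xi(\tau)=\mathbb E[W_\tau]$. Next, by independence,

$$
\mathbb E\big[\ell_\gamma\cdots\ell_t\,\mathbf 1_{\{\tau\ge t\}}\big]\le\mathbb E\big[\ell_\gamma\cdots\ell_t\,\mathbf 1_{\{\tau\ge\gamma\}}\big]=\mathbb P(\tau\ge\gamma).
$$

Summing over the same pairs $(\gamma,t)$ gives the inequality in (8). ∎

## Appendix B: Proof of Lemma 2

The states $Z_{\xi-1}=(\ell_1,\dots,\ell_{\xi-1})$ and $Z_\xi=(\ell_2,\dots,\ell_\xi)$ have the same law. Together with $b_n\le b_{n+1}$ and (10), this gives

$$
\mathbb E[B_\xi^n]=\mathbb E[B_{\xi-1}^n]\le\mathbb E[B_{\xi-1}^{n+1}]=-\lambda+\mathbb E[B_\xi^n]+\mathbb E\big[(W_\xi-B_\xi^n)^+\big].
$$

Cancel the finite term $\mathbb E[B_\xi^n]$ and let $n\to\infty$. The remaining integrand is at most $W_\xi+\lambda$, so dominated convergence gives (11).

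In particular, $q\triangleq\mathbb P(W_\xi\ge B_\xi)>0$. The events $\{W_{k\xi}\ge B_{k\xi}\}$, $k\ge1$, depend on disjoint blocks of $\xi$ samples. They are therefore independent, each with probability $q$, and so $\mathbb E[\sigma_t]\le t+\xi/q$. ∎

## Appendix C: Proof of Lemma 3

Fix $n>t$ and put $M_u\triangleq\max\{W_u,B_u^{n-u}\}$ for $t\le u\le n$. For $u<n$, (10) gives

$$
M_u-\mathbb E[M_{u+1}\mid\mathcal G_u]=(W_u-B_u^{n-u})^+-\lambda.
$$

Multiply by the $\mathcal G_u$-measurable indicator $\mathbf 1_{\{\tau>u\}}$, condition on $\mathcal F_t$, and sum over $t\le u<n$. The left side telescopes to $M_t-\mathbb E[M_{\tau\wedge n}\mid\mathcal F_t]$. Since $M_n=W_n$, we obtain

$$
\begin{aligned}
\max\{W_t,B_t^{n-t}\}={}&\mathbb E\Big[W_{\tau\wedge n}+\sum_{u=t}^{(\tau\wedge n)-1}\big((W_u-B_u^{n-u})^+-\lambda\big)\Bigm|\mathcal F_t\Big]\\
&+\mathbb E\big[(B_\tau^{n-\tau}-W_\tau)^+\,\mathbf 1_{\{\tau<n\}}\bigm|\mathcal F_t\big].
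\end{aligned}
$$

Let $n\to\infty$. Each summand in the first integrand lies in $[-\lambda,W_u]$. That integrand is thus bounded in absolute value by $\lambda\tau+\sum_{u=1}^\tau W_u$, which is integrable by (8). The second integrand is nonnegative and increases to $(B_\tau-W_\tau)^+$. Dominated and monotone convergence, respectively, give (12). ∎

## Appendix D: Proof of Lemma 4

Let $Y\triangleq(\lambda\tau-W_\tau)^+$. For the first claim, it suffices to show that $\mathbb E[Y]<\infty$ implies $\mathbb E[\tau]<\infty$.

The variables $W_t$, $t\ge\xi$, share one integrable law. We can therefore choose $m\ge\xi$ with $\sum_{t>m}\mathbb P(W_t>\lambda t/2)\le\frac12$. If $W_\tau\le\lambda\tau/2$, then $\tau\le2Y/\lambda$. Hence

$$
\mathbb E[\tau\wedge n]\le m+\frac2\lambda\mathbb E[Y]+\sum_{t>m}(t\wedge n)\,\mathbb P(\tau=t,\ W_t>\lambda t/2).
$$

The event $\{\tau=t\}$ is contained in $\{\tau>t-\xi\}$, which is independent of $W_t$. Also, $(t\wedge n)\,\mathbb P(\tau>t-\xi)\le\mathbb E[\tau\wedge n]+\xi$. The sum is thus at most $\frac12(\mathbb E[\tau\wedge n]+\xi)$, which bounds $\mathbb E[\tau\wedge n]$ uniformly in $n$.

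For the second claim, let $\tau\in\mathcal T_t$ and $H_k\triangleq\{\mathbb E[Y\mid\mathcal F_t]\le k\}$. The rule equal to $\tau$ on $H_k$ and to $t$ elsewhere has finite mean by the above. On $H_k$, it has the same conditional payoff as $\tau$. Outside $\bigcup_kH_k$, the conditional payoff of $\tau$ is $-\infty$ or undefined. ∎

## Appendix E: Proof of Theorem 2

**Step 1: Two maximizers.** By induction in (9), $b$ is nonincreasing in $\lambda$. Hence so is $\tau_\lambda$, along every path. Let $\rho\triangleq\lim_{\lambda\downarrow\lambda_\varepsilon}\tau_\lambda$ and, if $\lambda_\varepsilon>0$, let $\rho'\triangleq\lim_{\lambda\uparrow\lambda_\varepsilon}\tau_\lambda$. These are stopping times. Monotone and dominated convergence give

$$
\mathbb E[\rho]\le\varepsilon\le\mathbb E[\rho']<\infty. \tag{16}
$$

The rules are integer valued, so each limit is eventually reached on almost every path. For any finite-mean $\nu\in\mathcal T_1$, we can therefore pass to either limit in $\Phi_\lambda(\tau_\lambda)\ge\Phi_\lambda(\nu)$. Domination follows from (8), applied to $\rho$ and to $\tau_{\lambda_\varepsilon/2}$, respectively. Thus $\rho$ and $\rho'$ maximize $\Phi_{\lambda_\varepsilon}$ among finite-mean rules in $\mathcal T_1$.

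If $\lambda_\varepsilon=0$, this argument still applies to $\rho$, with $\Phi_0(\tau)=\mathbb E[W_\tau]$. In that case, let $\rho'$ skip $\lceil\varepsilon\rceil$ samples and then run $\rho$ on the rest. The skipped samples only add nonnegative terms to $W$, so $\mathbb E[W_{\rho'}]\ge\mathbb E[W_\rho]$. Hence $\rho'$ is again a maximizer, and (16) holds.

**Step 2: Mixing.** By (16), some mixture $\tau^\star$ of $\rho$ and $\rho'$ has mean $\varepsilon$, and it is also a maximizer. Since $\lambda_\varepsilon\le1$, it remains one when stopping at time zero is allowed. Inequality (14), with $V=\Phi_{\lambda_\varepsilon}(\tau^\star)\ge0$, shows that $\tau^\star$ solves (3). Together with (13), this proves the main assertion and Parts 1 and 2.

**Step 3: The atomless case.** Here $\ell_t>0$ a.s. for $t\ge1$. For $t\ge\xi$ and given $Z_t$, the statistic $W_t$ is a strictly increasing affine function of $\ell_{t-\xi+1}$. Its conditional law therefore has no atoms. Since $\varepsilon>\xi$, we also have $\mathbb P(\tau^\star>\xi)>0$.

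Suppose that $\lambda_\varepsilon=1$. Then $\Phi_1(\tau^\star)=\Phi_1(1)=0$, so $\mathcal A_\xi(\tau^\star)=1$ and $p_1=1$. This is impossible, because $\mathbb P_1$ and $\mathbb P$ are equivalent on $\mathcal G_\xi$.

Suppose that $\lambda_\varepsilon=0$, and let $c\triangleq\operatorname{ess\,sup}W_\xi$. For $a<c$, the first time $k\xi$ with $W_{k\xi}>a$ has finite mean. Comparison with these rules gives $c\le\mathbb E[W_{\tau^\star}]<\infty$. Every $W_t$ is at most $c$ a.s., so $W_{\tau^\star}=c$ a.s. This contradicts the absence of atoms.

Hence $0<\lambda_\varepsilon<1$. Ties $W_t=B_t$ have probability zero, by (15) for $t<\xi$ and by the absence of conditional atoms for $t\ge\xi$. Condition (13) then forces $\tau^\star=\tau_{\lambda_\varepsilon}$ a.s. ∎

## Appendix F: Proof of Theorem 3

Let $r\triangleq2\xi/(2\xi+1)$ and $\tau\triangleq2\xi+G$. Here $G$ is geometric on $\{1,2,\dots\}$ with success probability $r$ and is independent of the data. Every onset is reached with positive probability.

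In any configuration, $\gamma_i\ge\xi+2$ for $i\ge2$. The window of such an onset contains the time $\max\{\gamma_i,2\xi+1\}$. Given survival to $\gamma_i$ and any observation history, the rule stops at that time with probability $r$. Hence $\mathcal L_{\rm L}(\tau)\ge(s-1)r$.

On the other hand, $\mathbb E[W_\tau]=\xi$ and $\mathbb E[\tau]>2\xi+1$. For $s\ge2$, Lemma 1 gives

$$
s\,\mathcal A_\xi(\tau)<\frac{s\,\xi}{2\xi+1}=\frac{sr}2\le(s-1)r\le\mathcal L_{\rm L}(\tau).
$$

For a Gaussian mean shift, take instead $\tau\triangleq\inf\{t>2\xi:\ell_t\ge\alpha\}$, where $\mathbb P(\ell_1\ge\alpha)=r$. Let $\beta\triangleq\mathbb P_1(\ell_1\ge\alpha)\in(0,1)$. The same reasoning gives $\mathcal L_{\rm L}(\tau)\ge(s-1)\beta$.

Under $\mathbb P$ and given $\tau=t$, the variables $\ell_1,\dots,\ell_t$ are independent. The last has mean $\beta/r$, and the others have mean at most one. Thus $\mathbb E[W_\tau]\le\xi\beta/r$, and $s\,\mathcal A_\xi(\tau)<s\beta/2\le(s-1)\beta$. ∎
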